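# Sharp Redundancies of Constrained Pattern Compressors over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lou and Farnoud studied pattern compressors that know only how many distinct symbols occur, or where they first occur. For length-$n$ i.i.d. sequences over $k$ symbols, they found the redundancy to first order. We strengthen their result in two ways. First, we determine the second-order term, with its constant, under both constraints and for all alphabet sizes. Second, we treat a much weaker constraint, under which the compressor sees the entire past but may assign only $s$ different probabilities to the previously seen symbols at each step. With $\Delta=s^{-1}\ln\min(k/s,n/s^2)$, the per-symbol redundancy is asymptotically $\ln\frac{e^\Delta-1}{\Delta}$ in the worst case and, for $s\to\infty$, $\ln\frac{\sinh(\Delta/2)}{\Delta/2}$ on average. These formulas hold for $s$ almost as large as $\min(k,n^{1/2})$ and $\min(k,n^{1/3})$, respectively.**

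## I. Introduction

A compressor that does not know its source pays for this with longer codewords, and the excess is called redundancy. Over a large or unknown alphabet, it is useful to separate the symbols of a sequence from its *pattern*, which records only which positions hold equal symbols [2]. Patterns of i.i.d. sequences of length $n$ have redundancy $n^{1/3}$ up to logarithmic factors, even over unbounded alphabets [3].

Deduplication systems also encode patterns, but they give pointers of equal length to all entries of their dictionary [4]. Lou and Farnoud [1] modeled this by two constraints. Under $\mathcal C_1$, the probability assigned to a pattern depends only on its number of distinct symbols. Under $\mathcal C_2$, it depends only on the positions of first occurrences. Their main result is that, for alphabet size $k$, the worst- and average-case redundancies under either constraint are
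$$(1+o(1))\,n\ln\min(k,\nu),\qquad \nu=n/\ln n .$$
This estimate does not distinguish the four redundancies. They also asked for constraints that permit low redundancy.

Our first contribution (Theorems 2–4) is the next term of all four quantities. The table shows two of the regimes, with each subtracted term correct up to a factor $1+o(1)$. Fixed $k$ and $k=\Theta(\nu)$ are also covered.

| | $k\to\infty,\ k=o(\nu)$ | $k/\nu\to\infty$ |
|---|---|---|
| Worst case, $\mathcal C_1$ or $\mathcal C_2$ | $n\ln k-k\ln n$ | $n\ln\nu-n$ |
| Average, $\mathcal C_1$ | $n\ln k-k\ln n\ln(\nu/k)$ | $n\ln\nu-n$ |
| Average, $\mathcal C_2$ | $n\ln k-\pi\sqrt{nk\ln(nk)/3}$ | $n\ln\nu-2n$ |

Our second contribution (Theorems 5–7) extends the result of [1] to a sharp trade-off. Before each symbol, the compressor may divide its dictionary into $s$ *tiers*, in any way that depends on the past. Entries in one tier must be equally likely. Compressors satisfying $\mathcal C_1$ or $\mathcal C_2$ have one tier. We prove the formulas stated in the abstract. They imply that, for growing alphabets, the per-symbol redundancy vanishes if and only if $s/\ln\min(k,n)\to\infty$.

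The closest earlier work on tiers concerns rounding a single distribution. Ryabko, Astola and Egiazarian [5] showed that $O((\ln k)/\delta)$ groups of letters suffice for a loss of $\delta$ per symbol, and applied this to adaptive coding. Adler, Tang and Polyanskiy [6] gave an $s$-level compander with divergence at most $(1+o(1))s^{-2}\ln^2k$ when $s$ exceeds a constant multiple of $\ln k$. They also obtained the constant $1/24$ for the loss averaged over a prior, when $s\to\infty$ before $k\to\infty$. Our compressor borrows the shape of their compander. Our results add matching lower bounds against all adaptive choices of tiers, the exact dependence on $\Delta$, and the dependence on $n$ that is specific to patterns.

## II. Preliminaries and Notation

Redundancies and entropies are in nats. Limits are taken as $n\to\infty$, and both $k\ge2$ and $s$ may depend on $n$. We write $\kappa=\min(k,n)$ and $\nu=n/\ln n$.

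### A. Sequences and patterns

The pattern $\psi=\psi_1\cdots\psi_n$ of a sequence replaces the $j$-th distinct symbol to appear by the *index* $j$. Let $N_t$ be the number of distinct indices in the prefix $\psi^t$, and let $N=N_n$. The set $\Psi^n_m$ of patterns with $N=m$ satisfies
$$m^{n-m}\le|\Psi^n_m|\le m^n/m!. \tag{1}$$
The left side counts the patterns beginning with $12\cdots m$. The right side holds because each pattern arises from $m!$ sequences over $m$ symbols.

For $X^n$ drawn i.i.d. from $\theta=(\theta_1,\dots,\theta_k)$, let $p_\theta$ be the law of its pattern. The events that different symbols appear in $X^t$ are nonpositively correlated, since $(1-a-b)^t\le(1-a)^t(1-b)^t$. Hence
$$\operatorname{Var}N_t\le\min(EN_t,\;k-EN_t). \tag{2}$$

As in [1], we use sources with one dominant symbol. For $\rho\le1/k$, let $\theta^\rho=(1-(k-1)\rho,\rho,\dots,\rho)$. Then
$$H(\theta^\rho)\le(k-1)\rho\ln(e/\rho). \tag{3}$$

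### B. Universal compression of patterns

A compressor is a positive distribution $q$ on the patterns with $N\le k$. For a set $\mathcal Q$ of compressors, define
$$\hat R(\mathcal Q)=\inf_{q\in\mathcal Q}\sup_{\theta,\psi}\ln\frac{p_\theta(\psi)}{q(\psi)},\qquad \bar R(\mathcal Q)=\inf_{q\in\mathcal Q}\sup_\theta D(p_\theta\|q).$$
Without constraints, the worst-case optimum $R_0$ is attained by $q^*(\psi)\propto\sup_\theta p_\theta(\psi)$ [7]. Acharya et al. [3] proved that, uniformly in $k$,
$$R_0\le n^{1/3}(\ln n)^{O(1)}. \tag{4}$$

### C. Two functions

For $x>0$, let
$$\bar\phi(x)=\ln\frac{\sinh(x/2)}{x/2},\qquad \hat\phi(x)=\bar\phi(x)+\frac x2=\ln\frac{e^x-1}{x}.$$
If $Y$ is uniform on $[-x/2,x/2]$, then $Ee^Y=e^{\bar\phi(x)}$. We have $\bar\phi(x)=\Theta(\min(x,x^2))$ and $x/2\le\hat\phi(x)\le x$.

Euler's product gives $\bar\phi(x)=\sum_{j\ge1}\ln(1+x^2/(2\pi j)^2)$. So $\bar\phi(x)\le x^2/24$, and $\bar\phi$ is increasing and concave in $x^2$. Consequently, multiplying $x$ by $1+o(1)$ multiplies both functions by $1+o(1)$, uniformly in $x$.

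## III. Constrained Compressors

Let $\mathcal Q_1$ and $\mathcal Q_2$ be the sets of compressors satisfying $\mathcal C_1$ and $\mathcal C_2$. Let $\mathcal T_s$ consist of those $q$ for which, after every prefix, the probabilities
$$q(j\mid\psi^{t-1}),\qquad 1\le j\le N_{t-1},$$
take at most $s$ values. The probability of a new index is unrestricted. For example, a compressor that distinguishes dictionary entries only through a $b$-bit label lies in $\mathcal T_{2^b}$, however the labels are updated.

Replacing one repeated index by another previously seen index does not move any first occurrence. Therefore $\mathcal Q_1\subseteq\mathcal Q_2\subseteq\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$.

Put $V_1=n\ln N$ and $V_2=\sum_{t=1}^n\ln N_t$.

**Lemma 1.** *For $j=1,2$,*
$$\bar R(\mathcal Q_j)\ge\sup_\theta\big\{E[V_j-N\ln N]-H(\psi)\big\},$$
$$\bar R(\mathcal Q_j)\le\ln\kappa+\sup_\theta\Big\{E\Big[V_j-\ln N!+\ln\tbinom{n-1}{N-1}\Big]-H(\psi)\Big\}.$$
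*The lower bound for $j=2$ also holds for $\mathcal T_1$.*

*Proof:* If $q\in\mathcal Q_1$, then $q(\psi)\le N^{N-n}$ by (1). If $q\in\mathcal T_1$, a repeated index at time $t$ has conditional probability at most $1/N_t$, so $q(\psi)\le N!\,e^{-V_2}$. This gives the lower bounds.

For $\mathcal Q_1$, take $q=1/(\kappa|\Psi^n_N|)$ and use (1). For $\mathcal Q_2$, choose uniformly in turn the value of $N$, one of the $\binom{n-1}{N-1}$ sets of first occurrences, and one of the $e^{V_2}/N!$ patterns having that set. ■

## IV. Second-Order Pattern Redundancies

### A. Worst case

**Theorem 2.** *Let $m=\min(k,\lfloor\nu\rfloor)$. For $\mathcal Q\in\{\mathcal Q_1,\mathcal Q_2,\mathcal T_1\}$, uniformly in $k$,*
$$\hat R(\mathcal Q)=n\ln m-(m-1)\ln n+O(m).$$

*Proof:* Every $q\in\mathcal T_1$ gives the pattern $12\cdots m1\cdots1$ probability at most $m^{m-n}$. A source with $m-1$ symbols of probability $1/n$ and one dominant symbol gives it probability at least
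$$(m-1)!\,n^{-(m-1)}\Big(1-\frac{m-1}n\Big)^{n-m+1}\ge(m-1)!\,(en)^{-(m-1)}.$$
Stirling's formula yields the lower bound.

Now let $\psi\in\Psi^n_j$. Up to a factor depending only on $j$ and $k$, $p_\theta(\psi)$ is the symmetrized monomial in $\theta$ whose exponents are the multiplicities in $\psi$. By Muirhead's inequality [8], such a sum increases under majorization of the exponents. It is therefore largest for the multiplicities $(n-j+1,1,\dots,1)$. At least $\binom{n-1}{j-1}$ equiprobable patterns have these multiplicities, so $p_\theta(\psi)\le\binom{n-1}{j-1}^{-1}$.

Take $q=1/(\kappa|\Psi^n_N|)\in\mathcal Q_1$. By (1) and $j!\binom{n-1}{j-1}\ge(n/e)^j/n$,
$$\ln\frac{p_\theta(\psi)}{q(\psi)}\le\ln\kappa+n\ln j-(j-1)\ln n+j .$$
The right side is concave in $j$ and peaks at $n/(\ln n-1)$. If $k\le\nu$, its maximum over $j\le k$ is at $j=m$. Otherwise it is at most $n\ln\nu-n+O(\nu)$, which equals the claimed expression. ■

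### B. Average case for $k=o(\nu)$

Define
$$\omega(j)=\ln\frac k{k-j},\qquad \zeta_k=\sum_{j=1}^{k-1}\frac{\omega(j)}j .$$
Comparison with $\int_0^1x^{-1}\ln\frac1{1-x}\,dx$ shows that $\zeta_k\le\pi^2/6$ and that $\zeta_k\to\pi^2/6$ as $k\to\infty$. Also $\zeta_k\ge1/2$, since $\omega(j)\ge j/k$.

**Theorem 3.** *If $2\le k=o(\nu)$, then*
$$\bar R(\mathcal Q_1)=n\ln k-(1+o(1))(k-1)\ln n\,\ln(\nu/k),$$
$$\bar R(\mathcal Q_2)=n\ln k-(1+o(1))\sqrt{2\zeta_k(k-1)\,n\ln(nk)} .$$
*The second formula also holds for $\mathcal T_1$.*

*Proof:* A pattern arises from at most $k!$ sequences, so $0\le nH(\theta)-H(\psi)\le\ln k!$. Lemma 1 then gives
$$\bar R(\mathcal Q_j)=n\ln k-\inf_\theta\{nH(\theta)+A_j\}+O(k\ln n),$$
where $A_1=nE\ln(k/N)$ and $A_2=\sum_{t=1}^nE\ln(k/N_t)$. The error is negligible against both claimed terms. It remains to evaluate the two infima.

*Constraint $\mathcal C_1$.* Let $\xi=\ln(\nu/k)\to\infty$ and $K=k-N$.

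For $\theta^\rho$ with $\rho=\xi/n$, (3) gives $nH\le(k-1)\xi\ln n$. Moreover $EK\le ke^{-\xi}$, so (2) gives $P(K>k/2)\le16e^{-\xi}/k$. Since
$$\ln(k/N)\le2K/k+\mathbf 1\{K>k/2\}\ln k,$$
we get $A_1=O(ne^{-\xi})=O(k\ln n)$.

Conversely, $\ln(k/N)\ge K/k$, so every $\theta$ satisfies
$$nH(\theta)+A_1\ge\sum_i\Big(n\theta_i\ln\frac1{\theta_i}+\frac nk(1-\theta_i)^n\Big).$$
Let $x_0=(\xi-\ln\xi)/n$. If $x_0\le\theta_i\le1/2$, the first part of the summand is at least $(1-o(1))\xi\ln n$. If $\theta_i<x_0$, the second part is. At least $k-1$ symbols have $\theta_i\le1/2$, which proves the first formula.

*Constraint $\mathcal C_2$.* Let $\sigma$ denote the square root in the statement.

Under $\theta^\rho$, the expected time spent with exactly $j$ symbols unseen is at most $1/(j\rho)$. Hence $A_2\le\zeta_k/\rho$. Take $\rho=2\zeta_k/\sigma$. Then $\ln(e/\rho)\sim\frac12\ln(nk)$, and (3) gives $nH+A_2\le(1+o(1))\sigma$.

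For the converse, we may assume $nH(\theta)\le\sigma$. Let $x_1=(\ln n)/\sqrt{nk}$. Set aside a most likely symbol. Every other symbol with $\theta_i>x_1$ contributes at least $nx_1\ln2$ to $nH(\theta)$, so there are $O(k/\sqrt{\ln n})$ of them.

Call the remaining $\ell\sim k-1$ symbols light, and let $\rho$ be their mean probability. With $K_t$ the number of light symbols absent from $X^t$,
$$nH(\theta)\ge n\ell\rho\ln(1/x_1),\qquad A_2\ge\sum_{t=1}^nE\omega(K_t).$$

Averaging two light probabilities makes $K_t$ stochastically smaller, a known property of occupancy counts [9]. Indeed, if the pair receives $d\ge1$ draws and splits its mass as $(x,1-x)$, one member is missed with probability $x^d+(1-x)^d$. This is least at $x=1/2$. By repeated averaging, it suffices to bound the last sum when all light probabilities equal $\rho$. By continuity we may assume $\rho>0$.

Then $K_t$ starts at $\ell$ and spends mean time $1/(j\rho)$ at $j$. So
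$$\sum_{t\ge0}E\omega(K_t)=\frac{\zeta'}\rho,\qquad \zeta'=\sum_{j\le\ell}\frac{\omega(j)}j\sim\zeta_k .$$
Since $\omega$ is convex with $\omega(0)=0$, and $K_{t+n}\le K_t$ has conditional mean $(1-\rho)^nK_t$, we have $E\omega(K_{t+n})\le e^{-n\rho}E\omega(K_t)$. Removing the term $t=0$ and the tail gives
$$A_2\ge(1-e^{-n\rho})\frac{\zeta'}\rho-\ln k\ge\frac{\zeta'}{\rho+1/n}-\ln k .$$
The AM–GM inequality in the variable $\rho+1/n$ now yields
$$nH(\theta)+A_2\ge2\sqrt{n\ell\zeta'\ln(1/x_1)}-O(k\ln n)=(1-o(1))\sigma. \qquad ■$$

### C. Average case for larger alphabets

For $\gamma\in(0,\infty)$, let $\chi_\gamma(a)=\gamma(1-e^{-a/\gamma})$, and let $\chi_\infty(a)=a$. Put
$$G_1(a)=\ln\chi_\gamma(a),\qquad G_2(a)=\int_0^1\ln\chi_\gamma(ax)\,dx .$$

**Theorem 4.** *If $k/\nu\to\gamma\in(0,\infty]$, then for $j=1,2$,*
$$\bar R(\mathcal Q_j)=n\ln\nu+n\max_{a>0}\{G_j(a)-a\}+o(n).$$
*The formula for $j=2$ also holds for $\mathcal T_1$. For $\gamma=\infty$, the two maxima are $-1$ and $-2$.*

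*Proof:* For the lower bound, fix $a>0$ and take $\theta^\rho$ with $(k-1)\rho=a/\ln n$. Label each draw as dominant, new and nondominant, or repeated and nondominant. The labels have entropy $o(n)$. Together with the indices of the draws of the third kind, they determine $\psi$. There are $a\nu$ nondominant draws on average, so
$$H(\psi)+E[N\ln N]\le(a\nu+1)\ln n+o(n)=an+o(n).$$

Next, $EN_t\ge\nu\chi_{(k-1)/\nu}(at/n)$, and $\chi_{(k-1)/\nu}/\chi_\gamma\to1$ uniformly on $(0,a]$. By (2), Chebyshev's inequality and $N_t\ge1$, the difference $\ln EN_t-E\ln N_t$ is bounded, and it tends to zero as $EN_t\to\infty$. Hence $EV_j\ge n\ln\nu+nG_j(a)-o(n)$, and Lemma 1 applies.

For the upper bound, take any $\theta$. Call a symbol light if $\theta_i\le x_2=(\ln n)^2/n$, and write the total light mass as $a/\ln n$. Let $F$ count the draws that repeat a light symbol. Then
$$H(\psi)\ge\sum_tH(\psi_t\mid X^{t-1})\ge EF\cdot\ln(1/x_2).$$
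The inequalities $x^N/N!\le e^x$ and $\binom nNx^N\le e^{nx}$ give
$$\ln N!\ge N\ln(1/x_2)-1/x_2,\qquad \ln\tbinom{n-1}{N-1}\le N\ln\ln n+\nu .$$
Since $E[N+F]\ge a\nu$, the expression in the upper bound of Lemma 1 is at most
$$EV_j-(1-o(1))an+o(n). \tag{5}$$

At most $1/x_2=o(\nu)$ symbols are not light. By concavity,
$$EN_t\le o(\nu)+k\Big(1-\Big(1-\frac a{k\ln n}\Big)^t\Big).$$
This is always at most $\nu(a+o(1))$. For bounded $a$, it equals $\nu(\chi_\gamma(at/n)+o(1))$ uniformly in $t$.

Choose a nearly maximizing $\theta$ for each $n$, and pass to a subsequence on which $a\to a_0\in[0,\infty]$. Apply $E\ln N_t\le\ln EN_t$ in (5), subtract $n\ln\nu$, and divide by $n$. The result tends to $-\infty$ if $a_0\in\{0,\infty\}$. Otherwise its upper limit is at most $G_j(a_0)-a_0$. ■

## V. Lower Bounds for Compressors with $s$ Tiers

Throughout this section and the next, fix $\epsilon\in(0,1)$ and assume
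$$k\to\infty,\qquad 1\le s\le\min(k,\sqrt n)^{1-\epsilon}.$$
Define
$$M=\min(k,n/s),\qquad L=\ln(M/s),\qquad \Delta=L/s .$$
Then $\epsilon\ln\kappa\le L\le\ln\kappa$, so $L\to\infty$. Both lower bounds use sources on $m=\lfloor M/L^2\rfloor$ symbols.

### A. Worst case

**Theorem 5.** $\hat R(\mathcal T_s)\ge(1-o(1))\,n\hat\phi(\Delta)$.

*Proof:* Let $L'=\ln(1+m/s)\sim L$. Consider the density $w(x)=1/(xL')$ on $[s,s+m)$, and let $\theta_i$ be its mass on $[s+i-1,s+i)$. On that interval, $w\le e^{1/s}\theta_i$.

We claim that any positive $g_1,\dots,g_m$ with sum at most $1$ and at most $s$ distinct values satisfy
$$\max_i\ln(\theta_i/g_i)\ge\hat\phi(L'/s)-1/s. \tag{6}$$
Let $C=e^{1/s}\max_i\theta_i/g_i$. The step function with values $Cg_i$ dominates $w$ and has integral at most $C$. At each $x$, lower it to the least of its values that is at least $w(x)$. The result is monotone, so it has at most $s$ intervals of constancy.

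An interval with endpoints $x'<x''$ contributes at least $(x''/x'-1)/L'$ to the integral. The ratios $x''/x'$ have product $e^{L'}$. By AM–GM, padding with ratios equal to $1$ if necessary, $C\ge s(e^{L'/s}-1)/L'$. This is (6).

Given $q\in\mathcal T_s$, begin a pattern with $12\cdots m$. At each later step, append an index $i\le m$ maximizing $\theta_i/q(i\mid\psi^{t-1})$. Since $p_\theta(\psi)\ge\prod_t\theta_{\psi_t}$,
$$\ln\frac{p_\theta(\psi)}{q(\psi)}\ge(n-m)\Big(\hat\phi(L'/s)-\frac1s\Big)-m\ln\big((s+m)L'\big).$$
The last term is $O(mL)=o(n/s)$, while $\hat\phi(\Delta)\ge L/(2s)$. The theorem follows. ■

### B. Average case

Here the bound $H(\psi)\le nH(\theta)$ is too weak, because its slack can exceed the redundancy we seek. We instead choose a random source and embed it in continuous time, where its predictions are explicit. The device combines Robbins's posterior-mean formula [10] with the latent time used for normalized random measures [11].

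**Theorem 6.** $\bar R(\mathcal T_s)\ge(1-o(1))\,n\bar\phi(\Delta)$.

*Proof:* Let $B=m/(sL)$, so that $\ln B\sim L$. Draw independent weights $w_1,\dots,w_m$ with density proportional to $x^{-2}$ on $[1,B]$. Their sum $W$ satisfies $EW\sim mL$ and $\operatorname{Var}W\le mB$.

Let symbol $i$ arrive according to a Poisson process of rate $w_i$. Write $X_t$ and $\tau_t$ for the symbol and time of the $t$-th arrival. Given the weights, $X^n$ is i.i.d. with law $w/W$ and is independent of $\tau^n$. Let $\pi$ be the unconditional law of the pattern. By convexity, $\sup_\theta D(p_\theta\|q)\ge D(\pi\|q)$. Fix $q\in\mathcal T_s$.

*Step 1: Revealing the times.* We have $I(\psi;\tau^n)\le I(W;\tau^n)=O(\ln n)$. To see the last bound, round $\ln W$ to a grid of spacing $1/n$. There are $O(n\ln n)$ possible values, and the rounding changes the law of $\tau^n$ by $O(1)$ in divergence.

Let $P_t$ be the law of $\psi_t$ given $(\psi^{t-1},\tau^t)$, and let $q_t=q(\cdot\mid\psi^{t-1})$. Since
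$$H(\psi)\le I(\psi;\tau^n)+\sum_tH(\psi_t\mid\psi^{t-1},\tau^t),$$
we obtain
$$D(\pi\|q)\ge\sum_{t=1}^nE\,D(P_t\|q_t)-O(\ln n). \tag{7}$$

*Step 2: Passing to continuous time.* Put
$$J(c,u)=E[w_1^ce^{-uw_1}],\qquad \lambda(c,u)=J(c+1,u)/J(c,u).$$
The joint density of $(X^t,\tau^t)$ is the product over symbols of $J(\cdot,\tau_t)$, evaluated at their counts in $X^t$.

Suppose $X^{t-1}$ has counts $c_i$ and $\tau_t=u$. Write $\lambda_i=\lambda(c_i,u)$ and $\lambda_+=\sum_i\lambda_i$. Then $X_t=i$ with probability $\lambda_i/\lambda_+$. The resulting law of $\psi_t$ depends on $X^{t-1}$ only through its pattern, so it equals $P_t$.

Let $\beta(z)=e^z-1-z\ge0$, and define
$$Q=\inf_{|S|\le s}\ \sum_{i:\,c_i\ge1}\lambda_i\min_{z\in S}\beta(z-\ln\lambda_i),$$
where $S$ ranges over nonempty sets of real numbers. Write $D(P_t\|q_t)$ as a sum of nonnegative terms $P_t\ln(P_t/q_t)-P_t+q_t$, and drop the term of the new index. The numbers $\ln(\lambda_+q_t(j))$ take at most $s$ values on the old indices, so $\lambda_+D(P_t\|q_t)\ge Q$.

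Furthermore,
$$P(X^{t-1}=x^{t-1},\tau_t\in du)=\Big[\frac{u^{t-1}}{(t-1)!}\prod_iJ(c_i,u)\Big]\lambda_+\,du .$$
The bracket is the probability that the arrivals up to time $u$ are exactly $x^{t-1}$. Let $T(u)$ be the number of arrivals by time $u$, and let $Q(u)$ be $Q$ evaluated at the counts at time $u$. Summing over $t$ and $x^{t-1}$ gives
$$\sum_{t=1}^nE\,D(P_t\|q_t)\ge\int_0^\infty E\big[Q(u)\mathbf 1\{T(u)<n\}\big]\,du. \tag{8}$$

*Step 3: Spread of the rates.* Fix $x\in(0,1)$ and let $u=xn/(mL)$, so that $u\ge xsL$. Then $ET(u)\sim xn$ and $\operatorname{Var}T(u)\le uEW+u^2mB=o(n^2)$. Hence $P(T(u)<n)\to1$.

The counts at time $u$ are i.i.d., with $P(c_i=c)=u^cJ(c,u)/c!$. For $c\ge2$,
$$J(c,u)=\frac B{B-1}\,\frac{(c-2)!}{u^{c-1}}\,P(u\le\Gamma_{c-1}\le uB),$$
where $\Gamma_{c-1}$ is a gamma variable of shape $c-1$ and unit scale. By Chebyshev's inequality, uniformly for $2u\le c\le uB/2$,
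$$P(c_i=c)\sim u/c^2,\qquad \ln\lambda(c,u)=\ln(c/u)+O(1/u).$$

Divide $[1,\ln B-1]$ into cells of length $h=1/(s\sqrt L)$, discarding any remainder. Note that $h\to0$ and $uh\to\infty$. For a cell $[y,y+h)$, there are therefore $(1+o(1))ue^yh$ counts in the above range for which $\ln\lambda(c,u)$ lies in the cell. The number of symbols having such a count is binomial, with mean $(1+o(1))mhe^{-y}$. This tends to infinity uniformly over the cells, since $mh/B=\sqrt L$.

Call a cell *full* if the rates of these symbols sum to at least $(1-\delta)mh$. Each such rate is at least $e^y$. So if $\delta\to0$ slowly enough, each cell is full with probability $1-o(1)$, uniformly. By Markov's inequality, the full cells have total length $L'=(1-o(1))L$ with probability $1-o(1)$.

*Step 4: The cost of $s$ values.* Work on this event and fix $S$. For a cell $I$, let
$$F_I=\inf_{y\in I}\min_{z\in S}\beta(z-y).$$
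Let $\ell(v)$ be the length of the interval $\{\beta\le v\}$. The cells with $F_I\le v$ have total length at most $s(\ell(v)+2h)$. With $\Delta'=L'/s-2h\sim\Delta$, it follows that
$$\sum_{I\text{ full}}hF_I\ge s\int_0^\infty(\Delta'-\ell(v))^+\,dv .$$
The last integral equals the integral of $\beta$ over its sublevel interval of length $\Delta'$. If $z_0$ is the midpoint of that interval, its value is
$$\Delta'\big(e^{z_0+\bar\phi(\Delta')}-1-z_0\big)\ge\Delta'\bar\phi(\Delta').$$
Thus $Q(u)\ge(1-o(1))mL\bar\phi(\Delta)$ with probability $1-o(1)$.

Integrate over $x\in(0,1)$ in (8) and apply Fatou's lemma. This gives $(1-o(1))n\bar\phi(\Delta)$. The error in (7) is negligible, because $n\bar\phi(\Delta)=\Omega(n/s^2)=\Omega(n^\epsilon)$. ■

## VI. A Sequential Compressor with $s$ Tiers

We attain both bounds by rounding the predictions of $q^*$. As in the compander of [6], the scale is logarithmic for large probabilities and a square root near zero. We shift the logarithmic grid at random, as in dithered quantization. We also give each small count its own tier, which reduces the effective alphabet size to about $n/s$.

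**Theorem 7.** *Under the assumptions of Section V,*
$$\hat R(\mathcal T_s)=(1+o(1))\,n\ln\frac{e^\Delta-1}{\Delta}.$$
*If moreover $s\to\infty$ and $s\le n^{(1-\epsilon)/3}$, then*
$$\bar R(\mathcal T_s)=(1+o(1))\,n\ln\frac{\sinh(\Delta/2)}{\Delta/2}.$$

*Proof:* By Theorems 5 and 6, only the upper bounds remain. Fix a prefix, and let $f$ be the conditional law of the next index under $q^*$. We construct weights $\tilde g$ with sum $Z$ and use $g=\tilde g/Z$ as the conditional law of $q$. By passing to subsequences, we may assume that $s$ is either fixed or tends to infinity.

*Fixed $s$.* Round each $f_i$ up to the set $\{\kappa^{-j/s}:0\le j<s\}$. Then $f_i\le\tilde g_i\le\kappa^{1/s}\max(f_i,1/\kappa)$. There are at most $\kappa$ possible indices, so $Z\le2\kappa^{1/s}$. The worst-case redundancy is at most
$$R_0+n\big(s^{-1}\ln\kappa+\ln2\big)=(1+o(1))\,n\hat\phi(\Delta).$$

*Construction for $s\to\infty$.* Set
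$$r=\lceil s/\sqrt L\rceil,\qquad m'=\min(k,n/r),\qquad \Delta'=\frac{\ln(m'/r)}{s-3r-1}.$$
Then $r=o(s)$ and $L\le\ln(m'/r)\le L+\ln L$, so $\Delta'\sim\Delta$.

Viewed as a law on partitions of the positions, $q^*$ is invariant under permutations. The same is true of its restriction to any prefix. Hence indices with equal counts have equal values of $f$. Define $\tilde g$ as follows.

1. Set $\tilde g_i=f_i$ for the new index, for indices with count at most $r$, and for indices with $f_i>1/r$. This uses at most $2r$ tiers and leaves at most $m'$ indices.
2. For a remaining index with $f_i\le1/m'$, round $\sqrt{m'f_i}$ up to a multiple $a_i$ of $1/r$, and set $\tilde g_i=a_i^2/m'$. This uses at most $r$ tiers, and
$$0\le\tilde g_i-f_i\le\frac2{m'r},\qquad \frac{(\tilde g_i-f_i)^2}{\tilde g_i}\le\frac4{m'r^2}. \tag{9}$$
3. For every other index, round $\ln f_i$ to the nearest point $y_i$ of $\Delta'(\mathbb Z+U)$, breaking ties upward, and set $\tilde g_i=e^{y_i-\bar\phi(\Delta')}$. These logarithms lie in an interval of length $(s-3r-1)\Delta'$, so this uses at most $s-3r$ tiers.

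Thus $q\in\mathcal T_s$ for every choice of the shifts $U$. If $U$ is uniform on $[0,1)$, then $y_i-\ln f_i$ is uniform on $[-\Delta'/2,\Delta'/2]$. So $E\tilde g_i=f_i$ in case 3.

*Worst case.* By (9), $EZ\le1+2/r$. For each prefix, fix a shift with $Z\le1+2/r$. Then every index satisfies
$$\ln(f_i/g_i)\le\Delta'/2+\bar\phi(\Delta')+2/r=(1+o(1))\hat\phi(\Delta),$$
because $1/r\le\Delta/\sqrt L$. Sum over the $n$ steps and add $R_0$, which is $o(n/s)$ by (4).

*Average case.* Let $\eta=L^{-2}$ and consider the Rényi divergence
$$d=\frac1\eta\ln\sum_if_i(f_i/g_i)^\eta .$$
Applying $\ln x\le x-1$ to $Z$ and to $\sum_if_i(f_i/\tilde g_i)^\eta$ gives
$$d\le\sum_i\Big[\tilde g_i-f_i+\frac{f_i}\eta\big((f_i/\tilde g_i)^\eta-1\big)\Big].$$
The terms from case 1 vanish. Those from case 2 are at most $(\tilde g_i-f_i)^2/\tilde g_i$, since $(x^\eta-1)/\eta\le x-1$. Using (9) and averaging case 3 over $U$, we find
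$$Ed\le\frac4{r^2}+\frac{e^{\eta\bar\phi(\Delta')+\bar\phi(\eta\Delta')}-1}\eta=(1+o(1))\bar\phi(\Delta).$$
Here we used $\eta\Delta\to0$, the bound $\bar\phi(\eta\Delta')\le\eta^2\Delta'^2/24$, and the fact that $r^{-2}$ and $\eta\Delta^2$ are both $o(\min(\Delta,\Delta^2))$. For each prefix, fix a shift with $d\le Ed$. This choice does not depend on the source.

For any distribution $p$, Jensen's inequality gives $\eta\sum_ip_i\ln(f_i/g_i)\le D(p\|f)+\eta d$. Equivalently,
$$D(p\|g)\le(1+1/\eta)D(p\|f)+d .$$
Apply this to the conditional laws of $p_\theta$ and use the chain rule:
$$D(p_\theta\|q)\le(1+L^2)R_0+(1+o(1))\,n\bar\phi(\Delta).$$
The first term is negligible by (4), since $L\le\ln n$ and $n\bar\phi(\Delta)=\Omega(n/s^2)=\Omega(n^{(1+2\epsilon)/3})$. ■

The exponents $1/2$ and $1/3$ in the ranges of $s$ cannot be raised. A pattern has fewer than $\sqrt{2n}$ distinct multiplicities, so $q^*\in\mathcal T_s$ once $s\ge\min(k,\sqrt{2n})$. For $k\ge n$ and $n^{1/3+\epsilon}\le s<\sqrt n$, the average-case formula would fall below the unconstrained redundancy [3].

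**Corollary 8.** *Let $k\to\infty$, and let $s$ be arbitrary. Each of $\hat R(\mathcal T_s)$ and $\bar R(\mathcal T_s)$ is $o(n)$ if and only if $s/\ln\kappa\to\infty$.*

*Proof:* If $s=O(\ln\kappa)$ along a subsequence, then $\Delta$ is bounded away from zero there, and Theorem 6 gives $\hat R\ge\bar R=\Omega(n)$. If $s/\ln\kappa\to\infty$, apply Theorem 7 with $\min(s,\lceil\ln^2\kappa\rceil)$ tiers, for which $\Delta\to0$. ■

## VII. Conclusion

The constraints of [1] agree to first order, but their average-case redundancies differ in the next term. Over large alphabets, knowing the positions of first occurrences saves one nat per symbol on average.

Dividing the dictionary into tiers saves much more. With $s\sim c\ln\kappa$ tiers, the per-symbol redundancies converge to $\hat\phi(1/c)$ and $\bar\phi(1/c)$. They vanish exactly when the length of a tier label exceeds $\log_2\ln\kappa$ bits by an amount tending to infinity.

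Two questions are not settled here. For fixed $s\ge2$, our bounds place the coefficient of $n\ln\kappa$ in the average case only between $1/(2s)$ and $1/s$. Also, the compressor of Section VI computes its tiers from $q^*$ and exact counts. We do not know whether the same constants can be attained by a compressor that stores only the labels.

## References

[1] H. Lou and F. Farnoud, "Universal compression of large alphabets with constrained compressors," in *Proc. IEEE ISIT*, 2022.

[2] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, no. 7, pp. 1469–1481, 2004.

[3] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," in *Proc. IEEE ISIT*, 2013, pp. 2875–2879.

[4] U. Niesen, "An information-theoretic analysis of deduplication," *IEEE Trans. Inf. Theory*, vol. 65, no. 9, pp. 5688–5704, 2019.

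[5] B. Ryabko, J. Astola, and K. Egiazarian, "Fast codes for large alphabets," arXiv:cs/0504005.

[6] A. Adler, J. Tang, and Y. Polyanskiy, "Efficient representation of large-alphabet probability distributions," arXiv:2205.03752, 2022.

[7] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problemy Peredachi Informatsii*, vol. 23, no. 3, pp. 3–17, 1987.

[8] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[9] C. K. Wong and P. C. Yue, "A majorization theorem for the number of distinct outcomes in $n$ independent trials," *Discrete Mathematics*, vol. 6, 1973.

[10] H. Robbins, "An empirical Bayes approach to statistics," in *Proc. Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1956.

[11] L. F. James, A. Lijoi, and I. Prünster, "Posterior analysis for normalized random measures with independent increments," *Scandinavian Journal of Statistics*, vol. 36, no. 1, 2009.
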